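\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\cvd{\hfill $\Box$\medskip}
\def\pf{\noindent{\bf Proof.}\ }
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\qcore}{qcore}
\DeclareMathOperator{\prcore}{prcore}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\dist}{dist}

\title{\bf\large Groups in Which Convex Sets Can Be Separated and Applications}
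\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The purpose of this paper is to determine the commutative groups in which disjoint convex sets can be separated by an additive function. For groups of rank at least two we give exact answers in three cases: both sets have nonempty pseudo relative core, one has nonempty quasi core, or both have nonempty quasi core. In the last case, separation holds in a group of countable rank if and only if $\Z$ is not a direct summand. This criterion is independent of ZFC in rank $\aleph_1$ and false in rank $2^{\aleph_0}$, and in arbitrary rank no set of groups can take over the role of $\Z$. As an application, we characterize the groups on which the Lagrange multiplier rule and the sandwich theorem hold.

\section{Introduction}

The duality theory of convex optimization rests on the fact that two disjoint convex subsets of a real vector space can be separated once one of them has an interior point \cite{Zal02}. For integer variables this fails. The sets $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ are disjoint and convex in $\Z^2$, and no line separates them.

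Borwein and Giladi \cite{BG18} developed convex analysis in commutative groups and monoids. They obtained a sandwich theorem for convex functions when the group is semidivisible, that is, divisible by some prime. In \cite{BG16} they deduced a separation theorem for two convex sets in semidivisible topological groups, and pointed out that a sum of convex sets need not be convex. The separation of subsemigroups had been studied earlier by P\'ales \cite{Pal89}.

Li and Mastroeni \cite{LM24} introduced the quasi core as an algebraic substitute for the interior in separation theorems. Very recently \cite{LM26}, they showed that in every commutative group a convex set with nonempty pseudo relative core can be properly separated from any point outside it. Their theorems for two sets require in addition that the group be divisible or uniquely divisible, or that the difference of the sets be convex.

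These conditions are all sufficient ones, which suggests a question: {\it how much divisibility does the separation of two convex sets need, and are integer variables the only obstruction to it?} We answer this question as follows.
\begin{itemize}
\item Let $X$ be a commutative group of rank at least two. Disjoint convex sets with nonempty pseudo relative cores are always properly separable if and only if $X$ is divisible modulo torsion. If one set is required to have nonempty quasi core, the exact condition is that every element be divisible, modulo torsion, by infinitely many integers. If both are required to have nonempty quasi cores, the exact condition is that division be possible up to an arbitrarily small error in every seminorm (Theorems \ref{T:pr}--\ref{T:two}).

\item In countable rank the last condition is equivalent to $\Hom(X,\Z)=0$, so integer variables are the only obstruction. Under Martin's axiom this remains true in every rank below $2^{\aleph_0}$. It is false in rank $2^{\aleph_0}$, and hence undecidable in rank $\aleph_1$. The criterion cannot be repaired by replacing $\Z$ with any set of groups (Theorem \ref{T:main}).

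\item The same condition is necessary and sufficient for the Lagrange multiplier rule under Slater's condition, and for the sandwich theorem for real-valued functions (Theorems \ref{T:Lag} and \ref{T:sand}). Both results thus hold on many groups that are not semidivisible.
\end{itemize}

Section 2 fixes the terminology and states the results that we quote. Section 3 relates convexity in a group to convexity in its real span. Section 4, the main part of the work, compares approximate divisibility with the absence of integer-valued additive functions. The separation theorems are proved in section 5 and applied to optimization in section 6.

\section{Basic concepts and notations}

All groups are commutative and written additively, and $\N:=\{1,2,\dots\}$. The torsion subgroup of a group $X$ is denoted by $T$. The rank of $X$ is the dimension of $\Q\otimes X$, and ``countable'' includes ``finite''. We write $\Hom(X,H)$ for the group of additive maps from $X$ to $H$. Note that $\Hom(X,\Z)\ne0$ if and only if $X$ has a direct summand isomorphic to $\Z$.

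\begin{definition}{\rm (Convex set, cone and function) \cite{BG18,LM24}}
Consider relations
\begin{equation}\label{rel}
mx=\sum_{i=1}^n m_ix_i,\qquad m,n,m_i\in\N,\quad x,x_i\in X.
\end{equation}
For $A\subseteq X$, $\cone A$ is the set of all $x$ satisfying such a relation with every $x_i\in A$, and $A$ is a convex cone if $A=\cone A$. The set $A$ is convex if \eqref{rel}, with $m=\sum m_i$ and every $x_i\in A$, implies $x\in A$. A function $f:X\to\R$ is convex if \eqref{rel}, with $m=\sum m_i$, implies $mf(x)\le\sum m_if(x_i)$. It is concave if $-f$ is convex.
\end{definition}

\begin{definition}{\rm (Quasi core and pseudo relative core) \cite{LM24,LM26}}
For $C\subseteq X$,
\begin{align*}
\qcore C&:=\{x\in C:\cone(C-x)=X\},\\
\prcore C&:=\{x\in C:\cone(C-x)\text{ is a subgroup of }X\}.
\end{align*}
\end{definition}

Nonempty sets $C,D\subseteq X$ are {\it separable} if $\sup_Ca\le\inf_Da$ for some nonzero additive $a:X\to\R$. They are {\it properly separable} if $a$ can be chosen nonconstant on $C\cup D$. The two notions agree when $\qcore C\ne\emptyset$, since an additive function that is constant on such a set is zero.

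\begin{lemma}\label{L:LM}{\rm \cite[Theorem 5.4]{LM26}}
If $C,D\subseteq X$ are nonempty, disjoint and convex, $C-D$ is convex and $\prcore(C-D)\neq\emptyset$, then $C$ and $D$ are properly separable.
\end{lemma}

In a real vector space, $\co$ denotes the convex hull and $\inte$ the algebraic interior. If $K$ is convex, then $\inte K$ is convex and contains $(1-t)v+tw$ for $v\in\inte K$, $w\in K$ and $0\le t<1$. Its preimage under an affine map defined on $\R^k$ is open.

\begin{lemma}\label{L:HB}{\rm (Separation in vector spaces; see \cite{Zal02})}
Let $A,B$ be nonempty convex subsets of a real vector space with $\inte A\ne\emptyset$ and $B\cap\inte A=\emptyset$. Then $\sup_Aa\le\inf_Ba$ for some nonzero linear functional $a$.
\end{lemma}

\begin{lemma}\label{L:char}
Let $G$ be a closed subgroup of a finite-dimensional real vector space $F$.
\begin{itemize}
\item[\rm(i)] If $v\in F\setminus G$, there is a linear functional $\phi$ with $\phi(G)\subseteq\Z$ and $\phi(v)\notin\Z$.
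\item[\rm(ii)] If a subspace $F_0$ is spanned by elements of $G$, then every linear functional on $F_0$ that maps $G\cap F_0$ into $\Z$ extends to one on $F$ that maps $G$ into $\Z$.
\end{itemize}
\end{lemma}
\pf The continuous characters of $F/G$ are the maps $e^{2\pi i\phi}$ with $\phi$ linear and $\phi(G)\subseteq\Z$, and the character determines $\phi$. The group $F_0/(G\cap F_0)$ is compact, so it embeds as a closed subgroup of $F/G$. Both claims follow, since the characters of a locally compact commutative group separate points and extend from closed subgroups \cite{HR79}. \cvd

The following facts from set theory can be found in \cite{Jech03}. Let $\mathcal P$ be a nonempty set, partially ordered by a relation called extension. Two elements are {\it compatible} if they have a common extension, and $\mathcal P$ is {\it ccc} if every family of pairwise incompatible elements is countable. A subset is {\it dense} if it contains an extension of every element. For an infinite cardinal $\kappa$, the statement ${\rm MA}(\kappa)$ says that, given at most $\kappa$ dense subsets of a ccc order, some subset directed by extension meets all of them. Martin's axiom asserts ${\rm MA}(\kappa)$ for all $\kappa<2^{\aleph_0}$. The statement ${\rm MA}(\aleph_0)$ is a theorem of ZFC. If ZFC is consistent, as we assume, then it is consistent with ${\rm MA}(\aleph_1)$, and also with $2^{\aleph_0}=\aleph_1$.

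\begin{lemma}\label{L:ER}{\rm (Erd\H os--Rado; see \cite{Jech03})}
For every infinite cardinal $\kappa$ there is a cardinal $\lambda$ with the following property. If $m\in\N$ and the $m$-element subsets of $\lambda$ are coloured with at most $\kappa$ colours, then some infinite subset of $\lambda$ has all its $m$-element subsets of one colour.
\end{lemma}

\section{Convex sets and divisibility in groups}

A {\it seminorm} on $X$ is a subadditive function $p:X\to\R_+$ with $p(kx)=|k|p(x)$ for all $k\in\Z$ and $x\in X$.

\begin{definition}{\rm (Radially and approximately divisible group)}
\begin{itemize}
\item[\rm(i)] $X$ is radially divisible if every $x\in X$ belongs to $nX+T$ for infinitely many $n\in\N$, where $nX:=\{ny:y\in X\}$.
\item[\rm(ii)] $X$ is approximately divisible if $\inf_{y\in X}p(x-ny)=0$ for every seminorm $p$, every $x\in X$ and every $n\in\N$.
\end{itemize}
\end{definition}

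\begin{remark}\label{R:tors}{\rm
A relation \eqref{rel} that holds modulo $T$ holds in $X$ after multiplication by a positive integer. Hence convex sets are unions of cosets of $T$ and correspond bijectively to convex subsets of $X/T$. This correspondence respects intersections, differences, cones and both kinds of core. Real additive functions, seminorms and convex functions are constant on the cosets of $T$. All the properties studied here therefore depend only on $X/T$, and {\it in the proofs we take $X$ to be torsion-free}.}
\end{remark}

For torsion-free $X$ we have $X\subseteq\Q X\subseteq E:=\R\otimes X$. A maximal independent subset of $X$ is a basis of $E$ in which the points of $X$ have rational coordinates. Additive functions $X\to\R$ extend uniquely to linear functionals on $E$. A seminorm $p$ on $X$ extends to $\Q X$ by homogeneity, and then to a seminorm on $E$ by continuity on each finite-dimensional coordinate subspace. We put
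\[
d_p(v):=\inf_{x\in X}p(v-x),\qquad v\in E.
\]
This function is even, subadditive and invariant under translation by $X$, and $|d_p(v)-d_p(w)|\le p(v-w)$.

\begin{proposition}\label{P:trace}
Let $X$ be torsion-free.
\begin{itemize}
\item[\rm(i)] If $x,x_1,\dots,x_n\in X$, then every $t\in\R^n_+$ with $\sum t_i=1$ and $x=\sum t_ix_i$ is a convex combination of rational vectors with the same properties.
\item[\rm(ii)] The intersection of $X$ with a convex subset of $E$ is convex. Every convex $C\subseteq X$ satisfies $C=X\cap\co C$ and $\qcore C=X\cap\inte\co C$.
\end{itemize}
\end{proposition}
\pf (i) These vectors form a polytope defined over $\Q$, whose vertices are rational.

(ii) The first claim is clear, and $C=X\cap\co C$ follows from (i). Let $x\in C$. A nonempty polyhedron defined over $\Q$ has a rational point, so $\cone(C-x)=X\cap\R_+(\co C-x)$. The convex cone $\R_+(\co C-x)$ contains $X$ exactly when it equals $E$, that is, when $x\in\inte\co C$. \cvd

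\begin{proposition}\label{P:dense}
For a torsion-free group $X$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $X$ is approximately divisible.
\item[\rm(ii)] $d_p\equiv0$ for every seminorm $p$.
\item[\rm(iii)] $X$ meets every convex set $K\subseteq E$ with $\inte K\ne\emptyset$.
\end{itemize}
If they fail, then $d_p(v)>0$ for some norm $p$ on $E$ and some $v\in\Q X$.
\end{proposition}
\pf Condition (i) says that each $d_p$ vanishes on $\Q X$, which is $p$-dense in $E$. So (i) and (ii) are equivalent. If $v\in\inte K$, the Minkowski functional $p$ of $(K-v)\cap(v-K)$ is a seminorm, and $K$ contains every $x$ with $p(x-v)<1$. Thus (ii) implies (iii). For the converse, take $K$ to be a ball. The last claim holds because adding a norm to $p$ does not decrease $d_p$. \cvd

\begin{proposition}\label{P:chain}
Each of the following conditions implies the next: $X/T$ is divisible; $X/T$ is semidivisible; $X$ is radially divisible; $X$ is approximately divisible; $\Hom(X,\Z)=0$. Moreover, a product of two approximately divisible groups is approximately divisible.
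\end{proposition}
\pf The first two implications are clear. If $X$ is radially divisible and $x\in X$, then $\{t\in\R:tx\in X\}$ is dense in $\R$, so every $d_p$ vanishes on $\R x$. If $\Hom(X,\Z)\ne0$, there are $\phi\in\Hom(X,\Z)$ and $x\in X$ with $\phi(x)=1$. The seminorm $p:=|\phi|$ then satisfies $p(x-2y)\ge1$ for all $y\in X$. For the last claim, restrict a given seminorm to each factor. \cvd

\section{Integer-valued additive functions on groups}

In this section, we ask when $\Hom(X,\Z)=0$ implies approximate divisibility. The task is to build an additive function $X\to\Z$ from a seminorm $p$ with $d_p\not\equiv0$.

Let $X$ be torsion-free, fix a seminorm $p$, and write $d:=d_p$. The set $G:=\{v\in E:d(v)=0\}$ is a subgroup containing $X$, and it meets each finite-dimensional subspace in a closed set. Let $\mathcal P$ consist of the pairs $(F,\phi)$ in which $F\subseteq E$ is spanned by finitely many elements of $X$ and $\phi:F\to\R$ is linear with $\phi(G\cap F)\subseteq\Z$. We order $\mathcal P$ by extension of functions.

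\begin{lemma}\label{L:ccc}
$\mathcal P$ is ccc.
\end{lemma}
\pf Write $\langle t\rangle$ for the distance from $t\in\R$ to $\Z$.

{\it Step 1.} Let $(F,\phi)\in\mathcal P$. The functions $d$ and $\langle\phi(\cdot)\rangle$ are well defined and continuous on the compact group $F/(X\cap F)$, and the second vanishes wherever the first does. Hence there is $n\in\N$ such that
\begin{equation}\label{mod}
z\in F,\quad d(z)\le 2/n\quad\Longrightarrow\quad\langle\phi(z)\rangle<1/20.
\end{equation}
By compactness again, there are $N\in\N$ and a map $c:F\to\{1,\dots,N\}$ such that
\begin{equation}\label{net}
c(z)=c(z')\quad\Longrightarrow\quad d(z-z')\le1/n.
\end{equation}

{\it Step 2.} If $(F,\phi)$ and $(F',\phi')$ are incompatible, then there are $y\in F$ and $z\in F'$ with
\begin{equation}\label{wit}
d(y-z)=0,\qquad\langle\phi(y)-\phi'(z)\rangle\ge1/3.
\end{equation}
Indeed, suppose that $\phi(y)-\phi'(z)\in\Z$ whenever $y\in F$, $z\in F'$ and $y-z\in G$. Then the linear functional $\phi-\phi'$ is integer-valued on $F\cap F'$, so it vanishes there. Thus $y-z\mapsto\phi(y)-\phi'(z)$ is well defined on $F+F'$ and is a common extension in $\mathcal P$, a contradiction. So $\phi(y)-\phi'(z)\notin\Z$ for some $y,z$ with $y-z\in G$. Every noninteger has an integer multiple at distance at least $1/3$ from $\Z$. Multiplying $y$ and $z$ by the corresponding integer gives \eqref{wit}.

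{\it Step 3.} Suppose that there are uncountably many pairwise incompatible elements. Infinitely many of them, say $(F_i,\phi_i)$ for $i\in\N$, have the same $n$ and $N$ in Step 1. Let $c_i$ be the associated maps. For $i<j$ choose $y_{ij}\in F_i$ and $z_{ij}\in F_j$ as in \eqref{wit}, and put $\theta_{ij}:=\phi_i(y_{ij})-\phi_j(z_{ij})$. Give the pair $i<j$ the colour
\[
\big(c_i(y_{ij}),\ c_j(z_{ij}),\ \lfloor20\,\theta_{ij}\rfloor\bmod20\big).
\]
There are finitely many colours, so by Ramsey's theorem some three indices have all their pairs of one colour. Call them $1,2,3$, in increasing order. By \eqref{net},
\[
d(y_{12}-y_{13})\le1/n,\qquad d(z_{13}-z_{23})\le1/n.
\]
Modulo $G$ we have $y_{ij}\equiv z_{ij}$, and therefore
\[
y_{23}-z_{12}\equiv(z_{23}-z_{13})+(y_{13}-y_{12}).
\]
So the vector $y_{23}-z_{12}\in F_2$ satisfies $d(y_{23}-z_{12})\le2/n$. Hence \eqref{mod} applies to each term on the right of the identity
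\[
\theta_{12}+\theta_{23}-\theta_{13}=\phi_1(y_{12}-y_{13})+\phi_2(y_{23}-z_{12})+\phi_3(z_{13}-z_{23}).
\]
The third component of the colour gives $\langle\theta_{23}-\theta_{13}\rangle<1/20$. Consequently $\langle\theta_{12}\rangle<4/20$, contrary to \eqref{wit}. \cvd

\begin{theorem}\label{T:MA}{\rm (Groups of small rank)}
Let $X$ have rank at most $\kappa$, where $\kappa=\aleph_0$ or, more generally, ${\rm MA}(\kappa)$ holds.
\begin{itemize}
\item[\rm(i)] If $X$ is torsion-free, $p$ is a seminorm and $d_p(v)>0$, then there is a linear functional $\phi$ on $E$ with $\phi(X)\subseteq\Z$ and $\phi(v)\notin\Z$.
\item[\rm(ii)] $X$ is approximately divisible if and only if $\Hom(X,\Z)=0$.
\end{itemize}
\end{theorem}
\pf (i) Since $v\notin G$, Lemma \ref{L:char} (i) gives $(F_0,\phi_0)\in\mathcal P$ with $v\in F_0$ and $\phi_0(v)\notin\Z$. By Lemma \ref{L:ccc}, the extensions of $(F_0,\phi_0)$ form a ccc order. Let $B\subseteq X$ be a basis of $E$. For each $b\in B$, the pairs $(F,\phi)$ with $b\in F$ are dense in this order, by Lemma \ref{L:char} (ii). Since $|B|\le\kappa$, some directed subset meets all these dense sets. The union of its functionals is a linear functional on $E$ that extends $\phi_0$ and maps $G\supseteq X$ into $\Z$.

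(ii) The functional in (i) is nonzero on $X$, because $X$ spans $E$. Now apply Propositions \ref{P:dense} and \ref{P:chain}. \cvd

\begin{remark}{\rm
In finite rank, Theorem \ref{T:MA} (i) is a form of Kronecker's theorem. In countable rank it also follows from the known duality theory of countable sums of lines \cite{BHM75}; see also \cite{Ban91}. The new point is uncountable rank, where Lemma \ref{L:ccc} is needed. Applying Martin's axiom to partial homomorphisms goes back to Shelah's work on Whitehead's problem \cite{She74}. The use of a monochromatic triangle is modelled on Tkachenko's proof that $\sigma$-compact groups have the Souslin property \cite{Tka83}.}
\end{remark}

We turn to large ranks. For a seminorm $p$ on a torsion-free group $X$, let
\[
\delta_p(x):=\sup_{t\in\Q}d_p(tx)=\sup_{t\in\Q\cap[0,1]}d_p(tx),\qquad x\in X.
\]
This function is subadditive, and $X$ is approximately divisible exactly when $\delta_p\equiv0$ for every $p$. The next lemma adapts the series argument of Dudley \cite{Dud61} from homomorphisms to seminorms.

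\begin{lemma}\label{L:auto}{\rm (Automatic continuity)}
Let $X$ be a closed subgroup of a Banach space with norm $\|\cdot\|$, and let $p$ be any seminorm on $X$, continuous or not. Then $\delta_p(x)\to0$ as $\|x\|\to0$.
\end{lemma}
\pf Otherwise there is $\eps>0$ such that $\delta_p(x)>\eps$ for elements $x$ of arbitrarily small norm. Set $s_0:=0$ and $N_0:=b_0:=1$. For $k=1,2,\dots$, first choose a multiple $N_k$ of $b_{k-1}N_{k-1}$ with $N_k\ge k(1+p(s_{k-1}))$. Then choose $x_k\in X$ and $t_k\in\Q\cap[0,1]$ with
\[
N_k\|x_k\|\le2^{-k},\qquad d_p(t_kx_k)>\eps.
\]
Let $b_k$ be the denominator of $t_k$, and put $s_k:=s_{k-1}+N_kx_k$. The series
\[
s:=\sum_{j\ge1}N_jx_j,\qquad r_k:=\sum_{j>k}\frac{N_j}{b_kN_k}\,x_j
\]
have integer coefficients and converge in $X$, and $s=s_{k-1}+N_kx_k+b_kN_kr_k$. Multiply this identity by $t_k/N_k$. Since $t_kb_kr_k\in X$, we obtain
\begin{equation}\label{hump}
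d_p(t_kx_k)\le\frac{p(s)+p(s_{k-1})}{N_k}.
\end{equation}
Thus $\eps<(p(s)+1)/k$ for all $k$, which is impossible. \cvd

For a probability space $\Omega$, let $L^1(\Omega,\Z)$ be the closed subgroup of $L^1(\Omega)$ formed by the integer-valued functions. It is never approximately divisible, because
\begin{equation}\label{odd}
\|1-2y\|_1\ge1,\qquad\forall y\in L^1(\Omega,\Z).
\end{equation}
Such groups are standard examples in the theory of subgroups of Banach spaces \cite{ADG94,Ban91}. The vanishing of $\Hom(X,\Z)$ in the next statement also follows from \cite{Dud61}.

\begin{proposition}\label{P:L1}
The group $X:=L^1([0,1],\Z)$ has rank $2^{\aleph_0}$ and satisfies $\Hom(X,\Z)=0$, but it is not approximately divisible.
\end{proposition}
\pf The group is torsion-free of cardinality $2^{\aleph_0}$, so this is also its rank. Let $\phi\in\Hom(X,\Z)$ and $p:=|\phi|$. If $\phi(x)\neq0$, then the choice $t:=1/(2\phi(x))$ shows that $\delta_p(x)\ge1/2$. By Lemma \ref{L:auto}, $\phi$ vanishes on a ball about $0$. Cutting $[0,1]$ into short intervals writes any $x\in X$ as a finite sum of elements of that ball, so $\phi=0$. The last claim follows from \eqref{odd}. \cvd

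One might hope to detect the failure of approximate divisibility on quotients of bounded size other than $\Z$. This is not possible.

\begin{theorem}\label{T:large}{\rm (No bound on the size of an obstruction)}
For every infinite cardinal $\kappa$ there is a torsion-free group of infinite rank that is not approximately divisible, although all its homomorphic images of cardinality at most $\kappa$ are approximately divisible.
\end{theorem}
\pf Take $\lambda$ from Lemma \ref{L:ER}, give $\Omega:=[0,1]^\lambda$ the product of Lebesgue measures, and let $X:=L^1(\Omega,\Z)$. By \eqref{odd}, $X$ is not approximately divisible. Let $\pi:X\to Z$ be additive and onto, with $|Z|\le\kappa$. Let $q$ be a seminorm on $Z$, and put $p:=q\circ\pi$. It suffices to prove that $d_p(x/n)=0$ for any given $x\in X$ and $n\in\N$.

Fix $m\ge n$. For $\alpha_1<\dots<\alpha_m$ in $\lambda$, almost every $\omega\in\Omega$ has a unique index $j$ at which $\omega_{\alpha_j}$ is largest. Let $B(\alpha_1,\dots,\alpha_m)$ be the event that $n$ divides $j$. Give $\{\alpha_1,\dots,\alpha_m\}$ the colour
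\[
\pi\big(x\mathbf 1_{B(\alpha_1,\dots,\alpha_m)}\big)\in Z.
\]
By Lemma \ref{L:ER}, there is a set $\{\alpha_1<\dots<\alpha_{m+n-1}\}$ whose $m$-element subsets all have one colour. Put
\[
B_i:=B(\alpha_{i+1},\dots,\alpha_{i+m})\quad(0\le i<n),\qquad e_m:=x-\sum_{i=0}^{n-1}x\mathbf 1_{B_i}.
\]
With $y:=x\mathbf 1_{B_0}$ we have $\pi(x-e_m-ny)=0$. Hence $p(x/n-e_m/n-y)=0$, and
\begin{equation}\label{err}
d_p(x/n)=d_p(e_m/n)\le\delta_p(e_m).
\end{equation}

Let $J$ be the index of the largest of $\omega_{\alpha_1},\dots,\omega_{\alpha_{m+n-1}}$. It is uniformly distributed. If $n\le J\le m$, then $\alpha_J$ lies in each of the $n$ blocks $(\alpha_{i+1},\dots,\alpha_{i+m})$, at position $J-i$. Exactly one of these positions is divisible by $n$, so exactly one $B_i$ occurs. Thus $e_m$ vanishes outside a set of measure $(2n-2)/(m+n-1)$. Also $|e_m|\le n|x|$, so $\|e_m\|_1\to0$ as $m\to\infty$ by the absolute continuity of the integral. Lemma \ref{L:auto} and \eqref{err} now give $d_p(x/n)=0$. \cvd

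\begin{example}\label{Ex}{\rm
(i) Let $S$ be the group of rationals with squarefree denominators. Each element of $S^2$ is divisible by all but finitely many primes. So $S^2$ is radially divisible, although it is not semidivisible.

(ii) The group $\Z[1/2]\times\Z[1/3]$ is approximately divisible by Proposition \ref{P:chain}. It is not radially divisible, since $(1,1)$ is divisible by no $n>1$.

(iii) In contrast with Proposition \ref{P:L1}, the group of {\it all} measurable functions $[0,1]\to\Z$, modulo null sets, is approximately divisible. Suppose that $\delta_p\not\equiv0$. By subadditivity, for each $k$ there are $x_k$ supported on an interval of length $2^{-k}$ and $t_k\in\Q\cap[0,1]$ with $\eps_k:=d_p(t_kx_k)>0$. Repeat the construction of Lemma \ref{L:auto} with these $x_k$ and $t_k$, now requiring $N_k\eps_k\ge k(1+p(s_{k-1}))$. Almost every point lies in only finitely many of the intervals, so $s$ and $r_k$ are well defined. Then \eqref{hump} gives $1\le(p(s)+1)/k$ for all $k$, a contradiction.}
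\end{example}

\section{Exact separation theorems between convex sets in groups}

In this section, we determine the groups in which each of three separation theorems holds. If the rank of $X$ is at most one, then $X/T$ embeds in $\Q$, and one of any two disjoint nonempty convex sets lies to the left of the other. Only ranks at least two are therefore of interest.

All our counterexamples use the following configuration. Given a norm $p$ on $E$ and $v\in\Q X\setminus\{0\}$, choose $c\in X\setminus\R v$ and put $u:=v-c$. Since $u$ and $v$ are linearly independent, there is $\gamma>0$ such that
\begin{equation}\label{gam}
p(\alpha v+\beta u)\ge\gamma(|\alpha|+|\beta|),\qquad\forall\alpha,\beta\in\R.
\end{equation}
For $b\in X$ and $\eps>0$, we consider the points of $X$ in a thin cone with apex $b$ around the ray through $v$:
\[
C_\eps(b):=X\cap\{b+s(v-b+e):s\ge0,\ e\in E,\ p(e)\le\eps\}.
\]

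\begin{lemma}\label{L:cone}
The set $C:=C_\eps(b)$ is convex and has nonempty quasi core. It is not separable from any $D\subseteq X$ with $v\in\co D$.
\end{lemma}
\pf Convexity follows from Proposition \ref{P:trace} (ii). Choose $n\ge2$ with $w:=n(v-b)\in X$. Then $b$ and $b':=b+w$ belong to $C$. If $x\in X$, then $z:=b+kw+x\in C$ for all large $k\in\N$, and
\[
x=(z-b')+(k-1)(b-b').
\]
Hence $b'\in\qcore C\subseteq\inte\co C$, and so $v=(1-\frac1n)b+\frac1nb'\in\inte\co C$. A linear functional that separates $C$ from $D$ attains its maximum over $\co C$ at $v$, and is therefore zero. \cvd

\begin{theorem}\label{T:pr}{\rm (Sets with nonempty pseudo relative cores)}
For a group $X$ of rank at least two, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $X/T$ is divisible.
\item[\rm(ii)] $C-D$ is convex for all convex $C,D\subseteq X$.
\item[\rm(iii)] Any two disjoint convex sets with nonempty pseudo relative cores are properly separable.
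\end{itemize}
\end{theorem}
\pf (i) $\Longrightarrow$ (ii). Here $X$ is a vector space over $\Q$, and convexity means closure under rational convex combinations.

(ii) $\Longrightarrow$ (iii). Let $x\in\prcore C$ and $y\in\prcore D$, and put $A:=C-x$ and $B:=D-y$. Since $0\in A\cap B$, the set $\cone(A-B)$ contains the subgroups $\cone A$ and $-\cone B$. Being closed under addition, it contains $B-A$, so it is a subgroup. Thus $x-y\in\prcore(C-D)$, and Lemma \ref{L:LM} applies.

(iii) $\Longrightarrow$ (i). Suppose that $v\in\Q X\setminus X$, and take $c,u$ as above. The lines $\R v$ and $c+\R u$ meet only at $v$, so $C:=X\cap\R v$ and $D:=c+(X\cap\R u)$ are disjoint. Each is a coset of a nonzero convex subgroup and equals its own pseudo relative core. A separating functional is bounded on one side on each coset, so it vanishes at $v$ and at $u$. It then vanishes on $C\cup D$, and the separation is not proper. \cvd

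\begin{theorem}\label{T:one}{\rm (One set with nonempty quasi core)}
For a group $X$ of rank at least two, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $X$ is radially divisible.
\item[\rm(ii)] Any nonempty convex sets $C,D$ with $\qcore C\ne\emptyset$ and $D\cap\qcore C=\emptyset$ are properly separable.
\item[\rm(iii)] Any two disjoint nonempty convex sets, one of which has nonempty quasi core, are separable.
\end{itemize}
\end{theorem}
\pf (i) $\Longrightarrow$ (ii). The set $U:=\inte\co C$ is nonempty. Suppose that it meets $\co\{y_0,\dots,y_k\}$, where $y_i\in D$. The vectors $s\in\R^k$ with
\[
s_i>0,\qquad\sum s_i<1,\qquad y_0+\sum_{i=1}^ks_i(y_i-y_0)\in U
\]
then form a nonempty open set. By (i), $\{t\in\R:t(y_i-y_0)\in X\}$ is dense in $\R$ for each $i$. Hence $X\cap U\cap\co D\neq\emptyset$. By Proposition \ref{P:trace} (ii) this set is $D\cap\qcore C$, a contradiction. So $U\cap\co D=\emptyset$, and Lemma \ref{L:HB} applies.

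(ii) $\Longrightarrow$ (iii) is clear.

(iii) $\Longrightarrow$ (i). Suppose that some $x\in X$ is divisible by only finitely many integers. Let $n$ be the largest of them, and put $w:=x/n$. If $(k/l)w\in X$ with $k\in\Z$ and $l\in\N$ coprime, then $w/l\in X$, so $l=1$. Thus $X\cap\R w=\Z w$, and $D:=\{0,w\}$ is convex.

Fix a norm $p$, put $v:=w/2$, take $c,u,\gamma$ as in \eqref{gam}, and let $0<\eps<\gamma$. A point of $D\cap C_\eps(c)$ would give $\pm v=(s-1)u+se$ with $s\ge0$ and $p(e)\le\eps$. Then
\[
\gamma(1+|s-1|)\le\eps s\le\eps(1+|s-1|),
\]
which is impossible. So $D$ and $C_\eps(c)$ are disjoint, and Lemma \ref{L:cone} contradicts (iii). \cvd

\begin{definition}{\rm (Separation property)}
A group has the separation property if any two disjoint convex subsets with nonempty quasi cores are separable (equivalently, properly separable).
\end{definition}

\begin{theorem}\label{T:two}{\rm (Two sets with nonempty quasi cores)}
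A group of rank at least two has the separation property if and only if it is approximately divisible.
\end{theorem}
\pf Sufficiency. Let $C,D$ be disjoint convex sets with nonempty quasi cores. Then $U:=\inte\co C$ and $W:=\inte\co D$ are nonempty. If they met, Proposition \ref{P:dense} would give a point of $X\cap\co C\cap\co D=C\cap D$. So they are disjoint, and Lemma \ref{L:HB} gives a nonzero linear functional $a$ with $\sup_Ca\le\inf_Wa=\inf_Da$.

Necessity. If $X$ is not approximately divisible, choose a norm $p$ and $v\in\Q X$ with $d_p(v)>0$. Take $c,u,\gamma$ as in \eqref{gam}, and let $0<\eps\le\gamma/2$. The convex hull of $C_\eps(0)$ contains $v$. So, by Lemma \ref{L:cone}, the convex sets $C_\eps(0)$ and $C_\eps(c)$ have nonempty quasi cores and are not separable.

Suppose that $z$ belongs to both. Then
\[
z-v=(s-1)v+se=(t-1)u+te',
\]
where $s,t\ge0$ and $p(e),p(e')\le\eps$. With $\sigma:=|s-1|+|t-1|$, inequality \eqref{gam} gives $\gamma\sigma\le\eps(s+t)\le\eps(\sigma+2)$. Hence $\sigma\le4\eps/\gamma\le2$, and
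\[
d_p(v)\le p(z-v)\le4\eps p(v)/\gamma+3\eps.
\]
For small $\eps$ this is false. The two sets are then disjoint, and the separation property fails. \cvd

We can now say when integer variables are the only obstruction.

\begin{theorem}\label{T:main}{\rm (Obstructions to separation)}
For groups $X$ of rank at least two, consider the equivalence
\begin{equation}\label{crit}
X\text{ has the separation property}\quad\Longleftrightarrow\quad\Hom(X,\Z)=0.
\end{equation}
\begin{itemize}
\item[\rm(i)] It holds for all $X$ of countable rank. Under Martin's axiom it holds for all $X$ of rank less than $2^{\aleph_0}$.
\item[\rm(ii)] It fails for a group of rank $2^{\aleph_0}$.
\item[\rm(iii)] The statement that it holds for all groups of rank $\aleph_1$ is independent of {\rm ZFC}.
\item[\rm(iv)] There is no set $\mathcal S$ of groups such that every group $X$ of rank at least two has the separation property if and only if $\Hom(X,H)=0$ for all $H\in\mathcal S$.
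\end{itemize}
\end{theorem}
\pf In view of Theorem \ref{T:two}, (i) follows from Theorem \ref{T:MA} and (ii) from Proposition \ref{P:L1}. The statement in (iii) is true under ${\rm MA}(\aleph_1)$, by Theorem \ref{T:MA}. It is false if $2^{\aleph_0}=\aleph_1$, by (ii).

(iv) Suppose that $\mathcal S$ exists. Let $\kappa$ be an infinite cardinal with $|H|\le\kappa$ for all $H\in\mathcal S$, and let $X$ be the group of Theorem \ref{T:large}. It lacks the separation property, so there is a nonzero additive map $\pi:X\to H$ with $H\in\mathcal S$. The image $\pi(X)$ is approximately divisible. Hence $\pi(X)\times\Q^2$ has the separation property, by Proposition \ref{P:chain} and Theorem \ref{T:two}. Its projection onto $\pi(X)$ is a nonzero additive map into $H$, a contradiction. \cvd

\begin{remark}{\rm
Theorem \ref{T:pr} shows that, for sets with nonempty pseudo relative cores, the unique divisibility assumed in \cite[Theorem 5.5]{LM26} is necessary up to torsion. For quasi cores even semidivisibility is more than is needed. The group in Example \ref{Ex} (i) satisfies the conditions of Theorem \ref{T:one} but not those of Theorem \ref{T:pr}. The group in Example \ref{Ex} (ii) has the separation property but does not satisfy the conditions of Theorem \ref{T:one}.}
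\end{remark}

\section{Applications to optimization problems with cone constraints in groups}

In this section, $\D$ is a convex cone in a group $Y$ with $\D\cap(-\D)=\{0\}$, and $\D^*$ is the set of additive functions $Y\to\R$ that are nonnegative on $\D$. As in \cite{LM26}, we study the problem
\[
{\rm(OP)}\qquad\min f(x)\quad\text{subject to}\quad x\in X,\ g(x)\in\D.
\]
We assume that $f:X\to\R$ is convex and that $g:X\to Y$ is concave. The latter means that $mg(x)-\sum m_ig(x_i)\in\D$ whenever \eqref{rel} holds with $m=\sum m_i$. We call OP {\it regular} if its infimum $\mu$ is finite and Slater's condition holds: $g(x_0)\in\qcore\D$ for some $x_0\in X$. A {\it Lagrange multiplier} is a function $a\in\D^*$ such that
\[
f(x)-a(g(x))\ge\mu,\qquad\forall x\in X.
\]
If $\bar x$ solves OP, such an $a$ satisfies $a(g(\bar x))=0$, and $(a,\bar x)$ is a saddle point of the Lagrangian on $\D^*\times X$.

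\begin{theorem}\label{T:Lag}{\rm (Lagrange multiplier rule)}
For any group $X$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $X$ is approximately divisible.
\item[\rm(ii)] Every regular problem OP on $X$ has a Lagrange multiplier.
\item[\rm(iii)] Every regular problem OP on $X$ that has a solution, and in which $Y=\R$, $\D=\R_+$ and $g$ is an additive function plus a constant, has a Lagrange multiplier.
\end{itemize}
\end{theorem}
\pf Since $\D\cap(-\D)=\{0\}$, the group $Y$ is torsion-free and $g$ is constant on the cosets of $T$. So the reduction in Remark \ref{R:tors} applies.

(i) $\Longrightarrow$ (ii). Let $E_Y:=\R\otimes Y$ and $P:=\co\D$. Then $P$ is a convex cone in $E_Y$. By Proposition \ref{P:trace} (ii), $P\cap Y=\D$ and $g(x_0)\in\inte P$. Consider the convex subset
\[
\mathcal M:=\co\{(x,f(x),g(x)):x\in X\}+\big(\{0\}\times\R_+\times(-P)\big)
\]
of $E\times\R\times E_Y$. By Proposition \ref{P:trace} (i), the inequalities defining convexity and concavity extend to real coefficients. Therefore
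\begin{equation}\label{jen}
(x,\alpha,y)\in\mathcal M,\ x\in X\quad\Longrightarrow\quad f(x)\le\alpha,\ \ g(x)-y\in P.
\end{equation}
Put $M:=f(x_0)+1$ and $K:=\{z\in E:(z,M,0)\in\mathcal M\}$. The set $K$ is convex, and for each $x\in X$ it contains $(1-t)x_0+tx$ for all small $t\ge0$. Hence $\R_+(K-x_0)$ contains $X$, and $x_0\in\inte K$.

We claim that no $(v,\alpha,y)\in\mathcal M$ has $\alpha<\mu$ and $y\in P$. Otherwise, choose $\eps\in(0,1)$ with $\alpha':=(1-\eps)\alpha+\eps M<\mu$. By Proposition \ref{P:dense}, the set $(1-\eps)v+\eps K$ contains some $x\in X$, and then $(x,\alpha',(1-\eps)y)\in\mathcal M$. By \eqref{jen}, $x$ is feasible and $f(x)<\mu$, which is absurd.

The projection of $\mathcal M$ to $\R\times E_Y$ is thus disjoint from $(-\infty,\mu)\times P$. Lemma \ref{L:HB} gives $\eta\in\R$ and a linear functional $a$ on $E_Y$, not both zero, with
\[
\eta\beta-a(y)\le\eta f(x)-a(g(x)),\qquad\forall\beta<\mu,\ \forall y\in P,\ \forall x\in X.
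\]
It follows that $\eta\ge0$, that $a\ge0$ on $P$, and that $\eta\mu\le\eta f-a\circ g$. If $\eta=0$, then $a(g(x_0))\le0$, and $g(x_0)\in\inte P$ forces $a=0$. So $\eta>0$, and $a/\eta$ is a Lagrange multiplier.

(ii) $\Longrightarrow$ (iii) is clear.

(iii) $\Longrightarrow$ (i). Suppose that $d_p(v)>0$ for some seminorm $p$ and some $v\in\Q X$. The set $\{t\in\R:d_p(tv)=0\}$ is a proper closed subgroup of $\R$, so it is discrete. After dividing $v$ by a large integer, we may assume that $d_p(tv)>0$ for $0<t\le1$. Let $\tau>0$ be the minimum of $d_p(tv)$ over $1/2\le t\le1$. For $0<t\le1$ and $k:=\lfloor1/t\rfloor$, we have
\begin{equation}\label{lin}
\tau\le d_p(ktv)\le k\,d_p(tv)\le d_p(tv)/t.
\end{equation}
Choose a linear functional $\ell$ on $E$ with $\ell(v)=1$, and define
\[
f(x):=\tau^{-1}p\big(x-\ell(x)v\big)-\ell(x),\qquad g(x):=1-\ell(x).
\]
The function $f$ is convex, and $g(0)=1\in\qcore\R_+$. Every feasible $x$ satisfies $f(x)\ge0$: this is obvious if $\ell(x)\le0$, and follows from \eqref{lin} if $0<\ell(x)\le1$. So the problem is regular, $0$ is a solution, and $\mu=0$.

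The elements of $(\R_+)^*$ are monotone, hence of the form $t\mapsto\eta t$ with $\eta\ge0$. At $x=tv\in X$ we have $f(x)-\eta g(x)=(\eta-1)t-\eta$. Since such $t$ are unbounded in both directions, $\inf_X(f-\eta g)\le-1$ for every $\eta$. Thus there is no multiplier. \cvd

\begin{theorem}\label{T:sand}{\rm (Sandwich theorem)}
A group $X$ of rank at least two is approximately divisible if and only if the following holds. Whenever $f:X\to\R$ is convex, $h:X\to\R$ is concave and $h\le f$, there are an additive function $a$ and a constant $\beta$ with $h\le a+\beta\le f$.
\end{theorem}
\pf Necessity. The group $X\times\R$ is approximately divisible. Its subsets $\{(x,t):t<h(x)\}$ and $\{(x,t):t\ge f(x)\}$ are convex and disjoint, and their quasi cores contain $(0,h(0)-1)$ and $(0,f(0)+1)$, respectively. By Theorem \ref{T:two}, they are separated by a nonzero additive function $(x,t)\mapsto\psi(t)-a(x)$. Since $\psi$ is bounded below on $[f(0),\infty)$, we have $\psi(t)=\eta t$ with $\eta\ge0$. If $\eta=0$, then $a$ is bounded and hence zero. So we may take $\eta=1$, and then $\sup(h-a)\le\inf(f-a)$.

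Sufficiency. Suppose that $\rho:=d_p(v)>0$ for a norm $p$ and some $v\in\Q X$. Take $c,u,\gamma$ as in \eqref{gam}. If $x\in X$ and $x-v=sv+e=tu+e'$, then $\gamma|s|\le p(e)+p(e')$, and so
\[
\rho\le p(x-v)\le(1+p(v)/\gamma)(p(e)+p(e')).
\]
Put $N:=(1+p(v)/\gamma)/\rho$. With distances measured in $p$, the functions
\[
f(x):=N\dist(x,\R v),\qquad h(x):=1-N\dist(x,v+\R u)
\]
are convex and concave, respectively, and $h\le f$ on $X$. A function $a+\beta$ between them is at most $0$ on $X\cap\R v$ and at least $1$ on $c+(X\cap\R u)$. This is impossible, since $v$ lies in the convex hull of each of these sets. \cvd

\begin{corollary}
On a group of countable rank, every regular problem OP has a Lagrange multiplier if and only if $\Z$ is not a direct summand. For groups of rank $\aleph_1$, this assertion is independent of {\rm ZFC}.
\end{corollary}
\pf Combine Theorem \ref{T:Lag} with Theorem \ref{T:MA} and Proposition \ref{P:L1}. \cvd

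\begin{remark}{\rm
The multiplier rule for convex $f$ and concave $g$ in \cite[Theorem 6.6]{LM26} assumes that $X$ is divisible. It allows monoids and uses a constraint qualification based on the pseudo relative core, so Theorem \ref{T:Lag} does not contain it. Under Slater's condition, however, Theorem \ref{T:Lag} gives the weakest possible hypothesis on the group. Likewise, for real-valued functions on groups of rank at least two, Theorem \ref{T:sand} replaces the semidivisibility assumed in \cite{BG18} by a necessary and sufficient condition.}
\end{remark}

\section{Conclusions}

Three versions of the separation theorem for two convex sets correspond exactly to three degrees of divisibility of the group. The weakest of them, approximate divisibility, also characterizes the Lagrange multiplier rule and the sandwich theorem. In countable rank it means that the group has no direct summand $\Z$. In rank $\aleph_1$ this description is undecidable, and in arbitrary rank no set of test groups suffices.

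The least rank in which \eqref{crit} fails lies between $\aleph_1$ and $2^{\aleph_0}$, and equals $2^{\aleph_0}$ under Martin's axiom. We do not know whether it is one of the classical cardinal characteristics of the continuum. The corresponding classification for monoids is also left open.

\end{document}
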